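# Restricted randomization under arbitrary loss: sharp bounds from the assignment correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the restrictions in a randomized experiment are unrelated to the outcomes, they leave the expected performance of an estimator unchanged but make that performance more variable. Nordin and Schultzberg showed that, with two equal arms, the variance of the mean squared error of the difference-in-means estimator is linear in the assignment correlation. We extend their theorem to every estimator and every loss. First, we bound the variance of any risk by an explicit linear function of the assignment correlation. The bound reduces to their identity for the mean squared error, and its constant is best possible for every even sample size $N\ge 8$. Second, we give a checkable condition under which the mean squared error is exactly the least favorable criterion. Third, for any fixed number of arms and any allocation, we determine the worst-case variance up to an error of the order of the reciprocal of the smallest arm size. Finally, we apply the results to block designs, coverage probabilities and entire randomization distributions.

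## 1 Introduction

Experimenters often discard treatment assignments that are poorly balanced on observed covariates. Blocking does this in a simple way. Rerandomization (Morgan and Rubin, 2012) and search algorithms (Krieger et al., 2019) can discard almost all assignments. If the covariates turn out to be irrelevant, the remaining assignments may by chance suit the outcomes badly.

Nordin and Schultzberg (2020) quantify this danger by placing the experimenter behind a "veil of ignorance", where the design is a random draw from a family of designs that cannot be told apart. Their main result, Theorem 4 of that paper, concerns the mean squared error (MSE) of the difference-in-means estimator. It states that the variance of the MSE over the family is linear in the *assignment correlation*, the average squared correlation between assignment vectors. Kapelner et al. (2020) and Azriel et al. (2022) also compute the variance of this MSE, with the randomness coming from an outcome model.

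These calculations rely on the loss being a quadratic polynomial in the assignment vector. They therefore do not cover absolute error, medians, regression-adjusted estimators or the coverage of a confidence interval. Krieger et al. (2020) study a non-quadratic criterion, the power of a randomization test, but assume normal imbalances and a common absolute correlation between assignments.

We show that the assignment correlation controls every loss that is a function of the data and the realized assignment. The exact linear formula holds only for losses that are quadratic after averaging over mirror assignments. For all others it is replaced by a linear inequality, whose optimal constant we find for each sample size. As a result, the assignment correlation determines the worst case over all estimators and losses to within about $1/N$. We then treat unequal allocation and several arms.

The proofs concern eigenvalues of permutation-invariant operators, and with two arms they start from the decomposition of Delsarte (1973). Extreme eigenvalues of the associated Johnson graphs have been studied by Brouwer et al. (2018), Koshelev (2026) and Luo et al. (2026). Applied here, their bounds give the mean *absolute* correlation between assignments, which is typically of order $N^{-1/2}$. Our bounds involve its second and fourth moments, typically of orders $N^{-1}$ and $N^{-2}$.

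For several equal arms, Amireddy et al. (2025) obtain an eigenvalue bound $N^{-c}$, for some $c>0$, when all pairs of assignments are nearly uncorrelated. We borrow their separation of low-dimensional from high-dimensional representations, and we combine it with a stopping-time argument that requires no such assumption. Parzanchevski and Puder (2018) give related reductions to low-dimensional representations for conjugation-invariant walks on the symmetric group.

Section 2 sets up the problem and states the results. Section 3 considers common designs, and Section 4 discusses the scope of the findings. The theorems are proved in the supplementary material.

## 2 Theory of restricted randomization under general loss

Until Section 2.4 there are $N=2n$ units, and $\mathcal W$ is the set of vectors in $\{0,1\}^N$ with $n$ ones. The *uniqueness* $U$ of a pair $w,w'\in\mathcal W$ counts the units treated under $w$ and not under $w'$. The correlation between the two vectors is $\rho=1-2U/n$.

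The potential outcomes and all other attributes of the units are fixed. A *loss* is any function $f:\mathcal W\to\mathbb R$. It could be $|\hat\tau(w)-\tau|$ for an estimator $\hat\tau$ of an effect $\tau$, or the indicator that an interval misses $\tau$.

**Definition of a design and its risk.** A design is a probability distribution $D$ on $\mathcal W$, not necessarily uniform on its support. Its risk is $R_f=\sum_w D(w)f(w)$. It has the *mirror property* if $D(w)=D(\mathbf 1-w)$ for all $w$. *Complete randomization* (CR) is the uniform distribution on $\mathcal W$.

Behind the veil of ignorance $D$ is random, and so is $R_f$. From now on, $w$ and $w'$ denote two conditionally independent draws from the same $D$.

**Condition 1.** *The joint law of $(w,w')$ is unchanged when the same permutation of the units is applied to both vectors.*

Equivalently, the probability of a pair depends only on its uniqueness. This holds for a uniform draw from any family satisfying Conditions 1 and 2 of Nordin and Schultzberg. It also holds for any fixed design whose units are relabeled uniformly at random.

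Under Condition 1, $w$ is uniform on $\mathcal W$. Since $\mathbb E R_f^2=\mathbb E f(w)f(w')$, we have
$$
\mathbb E R_f=\mathbb E_{CR}f,\qquad \operatorname{Var}(R_f)=\operatorname{Cov}\big(f(w),f(w')\big). \tag{1}
$$
We measure the worst case over all nonconstant losses by
$$
\Lambda=\sup_f\frac{\operatorname{Var}(R_f)}{\operatorname{Var}_{CR}(f)}\in[0,1].
$$

### 2.1 Re-deriving the linear formula for the mean squared error

Put
$$
\Phi=\mathbb E\rho^2,\qquad \Phi_4=\mathbb E\rho^4,\qquad \theta=\Phi-\frac{1-\Phi}{N-2}.
$$
Suppose each design is uniform on $H$ vectors and has the mirror property. Then $\Phi=2/H+(1-2/H)\phi$, where $\phi$ is the average assignment correlation of Nordin and Schultzberg. In other words, $\Phi$ is their measure with identical and mirrored pairs included. Their theorem takes the following form.

**Theorem 1** (Nordin and Schultzberg, 2020). *Let $N\ge4$, and assume Condition 1 and the mirror property. If $f$ is the squared error of the difference-in-means estimator, then $\operatorname{Var}(R_f)=\theta\operatorname{Var}_{CR}(f)$.*

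*Proof.* Given in the supplementary material.

The bracket in their formula equals $\Phi-1/(N-1)$, so their data-dependent factor is $\psi=N^2(N-1)\operatorname{Var}_{CR}(f)/\{4(N-2)\}$.

### 2.2 Arbitrary estimators and losses

A small example shows what can go wrong for other losses. Take a Hadamard matrix of order $N$ whose first column is constant. Its other columns and their negatives define $2(N-1)$ assignments, and we call the uniform distribution on them the *Hadamard design*. It has $\Phi=1/(N-1)$ and $\theta=0$, so all its relabelings have the same MSE.

Now let $N=8$, let four outcomes be one and four be zero, and let the treatment have no effect. Take as loss the indicator that the difference in means is $\pm1$. The risk is $1/7$ for one fifth of the relabelings and zero for the others. Hence $\operatorname{Var}(R_f)=4/1225$ even though $\theta=0$.

To state the general result, let $\bar f(w)=\{f(w)+f(\mathbf 1-w)\}/2$ and $V=\operatorname{Var}_{CR}(\bar f)\le \operatorname{Var}_{CR}(f)$. Let $V_2\le V$ be the variance of the least-squares approximation of $\bar f$, under CR, by a polynomial of degree at most two in $w$. Define
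$$
c_N=\begin{cases}\dfrac{3(N-4)}{(N-2)^2(N-6)},& N\equiv0\pmod 4,\\[3mm] -\dfrac1{(N-2)(N-4)},& N\equiv 2\pmod 4.\end{cases}
$$
The following is our main result.

**Theorem 2.** *Let $N\ge8$, and assume Condition 1 and the mirror property. For every loss $f$,*
$$
\theta V_2\;\le\;\operatorname{Var}(R_f)\;\le\;\theta V_2+\{\Phi+c_N(1-\Phi)\}(V-V_2). \tag{2}
$$
*If $N\ge50$, then also*
$$
\operatorname{Var}(R_f)\;\le\;\theta V_2+\Big(\Phi_4+\frac4{N^2}\Big)(V-V_2). \tag{3}
$$

*Proof.* Given in the supplementary material.

For the squared error of the difference in means we have $V=V_2$, and (2) becomes Theorem 1. In the example above, $V-V_2=14/1225$ and the factor in braces is $2/7$, so the upper bound is attained.

**Remark 1.** Taking the supremum over $f$ in (2) gives
$$
\Phi-\frac{1-\Phi}{N-2}\;\le\;\Lambda\;\le\;\Phi+c_N(1-\Phi). \tag{4}
$$
The two sides differ by at most $1/N+O(N^{-2})$.

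**Remark 2.** By (3), if $N\ge 50$ and $\theta\ge\Phi_4+4/N^2$, then $\Lambda=\theta$. For such designs no estimator and no loss has a larger variance ratio than the MSE of the difference in means.

### 2.3 Properties of the bound

Let $\rho_{\min}$ be the smallest possible value of $|\rho|$. It is $0$ when $4$ divides $N$ and $2/N$ otherwise.

**Theorem 3.** *Let $N\ge8$, and consider random designs satisfying Condition 1 and the mirror property.*

*i) If $|\rho|\in\{\rho_{\min},1\}$ almost surely, the upper bounds in (2) and (4) are attained by the difference in means, with binary outcomes and a quartic loss. Such designs with $\Phi<1$ exist for every even $N\ge 8$, so $c_N$ cannot be lowered.*

*ii) If a Hadamard matrix of order $N$ exists, the attainable pairs $(\Phi,\Lambda)$ are exactly those satisfying (4) and $1/(N-1)\le\Phi\le1$.*

*iii) A loss satisfies $\operatorname{Var}(R_f)=A\theta$ for all these random designs, with $A$ not depending on the design, if and only if $V=V_2$.*

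*Proof.* Given in the supplementary material.

For Hadamard orders, part ii) shows that (4) contains all the information that the assignment correlation carries about $\Lambda$. Part iii) shows that an identity like Theorem 1 is impossible beyond quadratic losses.

### 2.4 Several arms and unequal allocation

Now let there be $r\ge2$ arms of sizes $n_1,\dots,n_r$. Write $n=\min_a n_a$ and $p_a=n_a/N$, and let $\mathcal W$ consist of the vectors in $\{1,\dots,r\}^N$ with these counts. Condition 1, equation (1) and the definition of $\Lambda$ are unchanged. No mirror property is assumed.

Let $T_{ac}$ be the number of units with $w_i=a$ and $w'_i=c$. The role of $\rho$ is played by the $r\times r$ matrix $C$ with entries
$$
C_{ac}=\frac{T_{ac}}{\sqrt{n_an_c}}-\sqrt{p_ap_c}.
$$
With $\|\cdot\|$ the operator norm and $\otimes$ the Kronecker product, put
$$
\alpha=\|\mathbb E C\|,\qquad \beta=\|\mathbb E(C\otimes C)\|.
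$$
For two arms of any sizes, $\alpha=\mathbb E\rho$ and $\beta=\mathbb E\rho^2$, where $\rho$ is the Pearson correlation between $w$ and $w'$. In general, $\alpha=0$ when every design sends each unit to arm $a$ with probability $p_a$.

**Theorem 4.** *Assume Condition 1.*

*i) For all arm sizes,*
$$
\max\Big\{\alpha,\ \beta-\frac6n\Big\}\le\Lambda\le\max\Big\{\alpha,\ \beta+\frac{768\,r^6}{n}\Big\}.
$$

*ii) Suppose that all arms have size $n\ge2$ and that each design is invariant under permutations of the arm labels. Then $\alpha=0$ and $\beta=\mathbb E\|C\|_F^2/(r-1)$. If $f$ is the squared error of any contrast of arm means, and $\bar f$ is its average over permutations of the arm labels, then*
$$
\operatorname{Var}(R_f)=\frac{(N-1)\beta-(r-1)}{N-r}\operatorname{Var}_{CR}(\bar f).
$$

*Proof.* Given in the supplementary material.

In part ii), $\beta$ is the mean of the squared Cramér coefficient of the table $T$. The fraction is the mean adjusted Rand index of Hubert and Arabie (1985), and by part i) it is within $O(r^6/n)$ of the worst case.

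For fixed $r$, the order $1/n$ in part i) cannot be improved. Indeed, complete randomization with equal arms has $\Lambda=0$ and $\beta=(r-1)/(N-1)$.

## 3 Implications for common designs

### 3.1 Block randomization

Consider $J$ randomly formed blocks of even size $\ell=N/J$, with half of each block treated. Then $\rho$ is the average of $J$ independent within-block correlations. Each is a rescaled hypergeometric variable with mean zero, variance $1/(\ell-1)$ and fourth moment
$$
\frac{3\ell-8}{\ell(\ell-1)(\ell-3)}\le\frac3{(\ell-1)^2}.
$$
It follows that
$$
\Phi=\frac1{N-J},\qquad \Phi_4\le3\Phi^2,\qquad \theta=\frac{J-1}{(N-J)(N-2)}.
$$
Put $t=(N-J)/N\in[1/2,1]$. Then $N(N-J)\theta\ge J-1$, whereas $N(N-J)(\Phi_4+4/N^2)\le 3/t+4t\le8$. For $N\ge50$ and $J\ge9$, Remark 2 therefore gives the exact worst case,
$$
\Lambda=\frac{J-1}{(N-J)(N-2)}.
$$
For matched pairs this equals $1/N$.

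### 3.2 Rerandomization and algorithmic designs

For these designs, $\Phi$ and $\Phi_4$ can be estimated from sampled pairs of assignments before any outcome is observed.

As an illustration, take an interval with 95 percent coverage under complete randomization, so that $V\le0.0475$. For the pair-switching algorithm with $N=50$, Nordin and Schultzberg report a mean assignment correlation of $0.0229$ with normal covariates and a maximum of $0.1687$ with log-normal covariates. Taking these as values of $\Phi$, inequality (4) bounds the standard deviation of the coverage by $3.3$ and $9.0$ percentage points, respectively. If the first design also satisfies $\Phi_4\le3\Phi^2$, inequality (3) lowers its bound to $1.3$ points.

### 3.3 The randomization distribution

The results also control whole distributions. Let $F_D$ and $F$ be the distribution functions of a statistic $Z(w)$ under $D$ and under complete randomization.

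**Corollary 1.** *Under Condition 1, every statistic satisfies*
$$
\Big(\mathbb E\sup_t|F_D(t)-F(t)|^2\Big)^{1/2}\le\sqrt\Lambda\,\big(2+\log_2\Lambda^{-1/2}\big),
$$
*where the right side is read as zero if $\Lambda=0$. With two equal arms and the mirror property, the left side tends to zero uniformly over statistics as $N\to\infty$ if and only if $\Phi\to0$.*

*Proof.* Given in the supplementary material.

## 4 Discussion

The assignment correlation was derived from one estimator and one loss, but it is an appropriate diagnostic for all of them. An experimenter can use it before deciding how the data will be analyzed. Reporting $\Phi_4$ as well takes no further sampling, and it can certify that the MSE is exactly the worst case.

The results have three limitations. They are statements behind the veil of ignorance, so they measure the cost of restrictions on uninformative covariates and not the gain from informative ones. The loss may not depend on which design was drawn, which excludes tests whose reference set is the restricted design itself. Finally, the constant $c_N$ is optimal, but the constants in (3) and in Theorem 4 i) have not been optimized.

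# Supplementary material

Inner products and norms of functions on $\mathcal W$ refer to the uniform distribution. Define $Kf(w)=\mathbb E[f(w')\mid w]$. By (1), $\operatorname{Var}(R_f)=\langle f,Kf\rangle$ for centered $f$. The operator $K$ is self-adjoint and positive semidefinite, and it commutes with permutations of the units. Its largest eigenvalue on centered functions is $\Lambda$.

### Proof of Theorem 1

We use the following classical facts (Delsarte, 1973, Section 4.2; Koekoek et al., 2010, Section 9.5).

For two equal arms there is an orthogonal decomposition $L^2(\mathcal W)=\mathcal V_0\oplus\dots\oplus\mathcal V_n$, in which $\mathcal V_0\oplus\dots\oplus\mathcal V_k$ is the space of polynomials of degree at most $k$. Averaging over all vectors at uniqueness $u$ acts on $\mathcal V_k$ as multiplication by
$$
Q_k(u)=\binom nu^{-2}\sum_i(-1)^i\binom ki\binom{n-k}{u-i}^2. \tag{A1}
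$$
For fixed $w_0$, the function $w\mapsto Q_k(U(w,w_0))$ lies in $\mathcal V_k$. The $Q_k$ are Hahn polynomials. With $\rho=1-2u/n$, they satisfy $Q_0=1$, $Q_1=\rho$ and, for $1\le k<n$,
$$
Q_{k+1}=(1+\gamma_k)\rho Q_k-\gamma_kQ_{k-1},\qquad \gamma_k=\frac{k(n+1-k)}{(2n+1-k)(n-k)}. \tag{A2}
$$

Thus $Q_k$ has degree $k$ in $\rho$ and the parity of $k$. Taking $u=n$ shows that mirroring multiplies $\mathcal V_k$ by $(-1)^k$, so $\bar f$ is the sum of the even components of $f$.

Let $V_k$ be the squared norm of the component of $f$ in $\mathcal V_k$. The mirror property gives $R_f=R_{\bar f}$, and Condition 1 then yields
$$
\operatorname{Var}(R_f)=\sum_{k\ge2\text{ even}}V_k\,\mathbb E Q_k(U),\qquad V=\sum_{k\ge 2\text{ even}}V_k. \tag{A3}
$$
Each $\mathbb EQ_k(U)$ is an eigenvalue of $K$ and is therefore nonnegative. By (A2), $Q_2=\rho^2-(1-\rho^2)/(N-2)$, so $\mathbb EQ_2(U)=\theta$.

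The error of the difference in means is affine in $w$ and changes sign under mirroring. Its square therefore lies in $\mathcal V_0\oplus\mathcal V_2$, and (A3) gives the theorem. ∎

### Proof of Theorem 2

By (A3), it suffices to take expectations in the following lemma. Throughout, $x=\rho^2$ and $y=1-x$.

**Lemma 1.** *Let $k$ be even, with $4\le k\le n$, and let $u\in\{0,\dots,n\}$.*

*a) We have $Q_k(u)\le x+c_Ny$. Equality holds when $k=4$ and $|\rho|\in\{\rho_{\min},1\}$.*

*b) If $n\ge25$, then $|Q_k(u)|\le x^2+1/n^2$.*

*Proof.* Since $Q_k(0)=1$ and $Q_k(n-u)=Q_k(u)$, we may assume $1\le u\le n/2$. Put
$$
q=\gamma_1\gamma_3=\frac{3(n-2)}{4(n-1)^2(n-3)},\qquad \delta=\frac1{4(n-1)(n-2)},\qquad b=\frac{3n-4}{2(n-1)(n-2)}.
$$
Then $c_N=q$ for even $n$ and $c_N=-\delta$ for odd $n$. The sequence $n^2q$ decreases to $3/4$.

*Step 1: a monotone quantity.* We use a discrete form of the classical Sonin argument for bounding orthogonal polynomials. Define
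$$
B_i=\frac{Q_{i-1}-\rho Q_i}{y},\qquad G_i=Q_i^2+yB_i^2.
$$
Equation (A2) gives
$$
Q_{i+1}=\rho Q_i-\gamma_iyB_i,\qquad B_{i+1}=Q_i+\gamma_i\rho B_i,\qquad G_{i+1}=Q_i^2+\gamma_i^2yB_i^2. \tag{A4}
$$
Hence $G_{i+1}\le G_i$ whenever $\gamma_i\le1$, and $Q_i^2\le\min(G_i,G_{i+1})$. As $\gamma_i$ increases with $i$, we obtain for $n\ge5$
$$
Q_k^2\le\min(G_4,G_5)\qquad\text{if }\gamma_{k-1}\le1. \tag{A5}
$$
Starting from $Q_1=\rho$ and $B_1=1$, the recursion (A4) gives
$$
Q_3=\rho(x-by),\qquad B_3=(1+b)x-\gamma_1, \tag{A6}
$$
and, for $n\ge5$,
$$
Q_4=x^2-axy+qy^2,\qquad \gamma_4B_4=\rho(gx-hy), \tag{A7}
$$
where
$$
a=b+\frac3{2(n-3)},\qquad g=\frac2{n-4},\qquad h=\gamma_4(b+q).
$$

*Step 2: the degrees not covered by (A5).* Let $j=n-k$. The inequality $\gamma_{k-1}>1$ is equivalent to $n>2(j+1)(j+2)$, and we assume it in this step. By (A1) and Vandermonde's identity,
$$
|Q_k(u)|\le m(u):=\max_{l\le u}\binom jl\Big/\binom nu.
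$$
From $u$ to $u+1\le n/2$, the numerator grows by a factor of at most $\max\{1,(j-u)/(u+1)\}$. The denominator grows by the factor $(n-u)/(u+1)$. Hence $m$ is nonincreasing in this range.

If $n\le24$, then $j\le1$, so
$$
|Q_k(u)|\le\binom nu^{-1}. \tag{A8}
$$

If $n\ge25$, we use $j^2<n/2$. For $u\le3$,
$$
m(u)\le m(1)\le(2n)^{-1/2}<1/7<(19/25)^4\le x^2.
$$
Moreover, $\max_{l\le4}\binom jl\le\max(2,j^4/8)\le n^2/32$ and $\binom n4\ge n^4/32$. So $m(u)\le m(4)\le n^{-2}$ for $u\ge4$. Together these give
$$
|Q_k(u)|\le\max(x^2,n^{-2})\qquad(n\ge25). \tag{A9}
$$

*Step 3: part a) for $\rho\ge2/n$.* Since $c_N\ge-\delta$, it is enough to prove $Q_k\le x-\delta y$. For $n=4$ and $n=5$ the only case is $k=4$, $u=1$. There $Q_4$ equals $-1/4$ and $-3/25$, respectively, while $x-\delta y>0$.

Let $n\ge6$. Then $\delta<n^{-2}$ and $x\ge4/n^2$, so
$$
x-\delta y\ge\max(x^2,3/n^2). \tag{A10}
$$

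Suppose first that $\gamma_{k-1}>1$. For $n\ge25$, the claim follows from (A9) and (A10). For $n\le24$ it follows from (A8), because $\binom nu^{-1}\le\binom n2^{-1}<3/n^2$ when $u\ge2$, and $1/n\le1/6<(2/3)^4\le x^2$ when $u=1$.

Suppose next that $\gamma_{k-1}\le1$, and put $z=(1+b)x$. By (A4) and (A6),
$$
x^2-G_4=y\{z^2-b^2x-\gamma_3^2(z-\gamma_1)^2\}.
$$
We have $1+b=n(2n-3)/\{2(n-1)(n-2)\}$. Using $x\ge4/n^2$ and $n\ge6$, we obtain
$$
\frac{b^2x}{z^2}\le\Big(\frac{3n-4}{4n-6}\Big)^2\le\frac{49}{81},\qquad
\frac{2\delta x}{z^2}\le\frac{(n-1)(n-2)}{2(2n-3)^2}\le\frac18,
$$
and
$$
\frac{\gamma_3|z-\gamma_1|}{z}\le\max\Big(\gamma_3,\frac{n^2q}4\Big)\le\frac25.
$$
Since $49/81+1/8+4/25<1$, it follows that
$$
G_4\le x^2-2\delta xy\le(x-\delta y)^2.
$$
Now apply (A5), noting that $x-\delta y>0$ by (A10).

*Step 4: part a) for $\rho=\rho_{\min}$.* Let $n$ be even, so that $\rho=0$. By (A2),
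$$
Q_k=(-1)^{k/2}\gamma_1\gamma_3\cdots\gamma_{k-1}.
$$
Thus $Q_4=q$, and $Q_6<0$ when $n\ge 6$. This settles $n=4$ and $n=6$.

For $n\ge8$, the sequence $|Q_4|,|Q_6|,\dots,|Q_n|$ is log-convex because $\gamma_i$ increases. Its maximum is therefore at an endpoint. By (A1), $|Q_n|=\binom n{n/2}^{-1}$. For $n=8$ this is $1/70<9/490=q$. For $n\ge10$ we have $\binom n{n/2}\ge\binom n4\ge4n^2/3\ge1/q$. Hence $Q_k\le q$ in all cases.

Let $n$ be odd, so that $\rho=1/n$. Induction on $i$ in (A2) gives
$$
\frac{Q_{i+1}}{Q_i}=\frac{i+1}{n-i}\quad(i\text{ even}),\qquad \frac{Q_{i+1}}{Q_i}=-\frac{n-i}{2n+1-i}\quad(i\text{ odd}).
$$
For even $i\le n-2$ it follows that
$$
\Big|\frac{Q_{i+2}}{Q_i}\Big|=\frac{(i+1)(n-i-1)}{(2n-i)(n-i)}<1.
$$
Therefore $|Q_k|\le Q_4=3(n-3)/\{4n^2(n-2)\}=x-\delta y$. This completes part a).

*Step 5: part b).* By (A9) and (A5), it suffices to show $G_5\le M^2$, where $M=x^2+y^2/n^2$.

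The sequences $na$, $ng$, $n^2h$ and $n^2q$ decrease with $n$. Their values at $n=25$ and their limits give
$$
3\le na\le3.4,\qquad ng\le2.4,\qquad n^2h\le3.7,\qquad 0.75\le n^2q\le1.
$$
In particular, $g^2/a\le0.1$ and $h^2/a\le0.2/n^2$. By (A7), $M-Q_4\ge axy$, and
$$
M+Q_4\ge2x^2-3.4\frac{xy}n+1.75\frac{y^2}{n^2}\ge0.1x^2+0.2\frac{y^2}{n^2}\ge\frac{(gx-hy)^2}a.
$$
The middle inequality holds because $3.4^2<4(1.9)(1.55)$. Multiplying the two bounds gives
$$
M^2\ge Q_4^2+xy(gx-hy)^2=G_5.
$$
This proves the lemma, and with it Theorem 2. ∎

### Proof of Theorem 3

i) Let both potential outcome vectors equal some $w_0\in\mathcal W$. The error of the difference in means is then $\rho(w,w_0)$. The loss $f(w)=Q_4(U(w,w_0))$ is a quartic polynomial in this error and lies in $\mathcal V_4$. Equality follows from (A3) and Lemma 1 a).

For existence, take two vectors with correlation $\rho_{\min}$ together with their mirrors, and relabel the units at random. The uniform design on these four vectors has $\Phi=(1+\rho_{\min}^2)/2<1$.

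ii) The conditions are necessary by (4) and $\theta\ge0$. Conversely, use a single mirror pair with probability $s$, a Hadamard design with probability $t\le1-s$, and CR otherwise. Relabel the units at random.

On centered even functions, $K$ is the identity for the first design and zero for the last. Hence $\theta=s$ and $\Lambda=s+t\Lambda_{\rm Had}$, where $\Lambda_{\rm Had}$ is the value for the Hadamard design. At $t=0$ this is the lower bound in (4). At $t=1-s$ it is the upper bound, by part i). Varying $s$ and $t$ fills the region.

iii) Sufficiency follows from (2). For necessity, a random single mirror pair has $\theta=1$ and $\operatorname{Var}(R_f)=V$, so $A=V$.

A randomly relabeled four-vector design built from a pair with uniqueness $u$ has $\mathbb EQ_k(U)=\{1+Q_k(u)\}/2$ for even $k$. Thus
$$
\sum_{k\ge2\text{ even}}V_kQ_k(u)=VQ_2(u)
$$
for $1\le u<n$. The same equation holds trivially for $u=0$ and $u=n$. The $Q_k$ have distinct degrees at most $n$, so they are linearly independent on these $n+1$ points. Hence $V_k=0$ for even $k\ge4$. ∎

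### Proof of Theorem 4

For a table $T$, let $K_Tf(w)$ be the average of $f$ over the vectors $w'$ that form the table $T$ with $w$. Condition 1 says that $K=\mathbb EK_T$. Each $K_T$ is a contraction that commutes with permutations of the units, and its adjoint is $K_{T^\top}$. It maps functions of a given set of coordinates to functions of the same coordinates.

Let $P_{ac}=T_{ac}/n_a$. This stochastic matrix preserves $p$, so it is a contraction on $L^2(p)$. Its restriction to centered functions is unitarily equivalent to the restriction of $C$ to $\sqrt p^{\,\perp}$. Both $C$ and $C^\top$ annihilate $\sqrt p$, so $\|C\|\le1$.

For tables $T_1,\dots,T_t$ with $t\ge1$, write $\Gamma_t=C_1\cdots C_t$. Then
$$
(P_1\cdots P_t)_{ac}=p_c\Big(1+\frac{(\Gamma_t)_{ac}}{\sqrt{p_ap_c}}\Big). \tag{A11}
$$
If the tables are independent copies of $T$, then
$$
\mathbb E\|\Gamma_t\|_F^2=\operatorname{vec}(I)^\top\{\mathbb E(C\otimes C)\}^t\operatorname{vec}(I)\le r\beta^t. \tag{A12}
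$$

Put $\beta_k=\|\mathbb EC^{\otimes k}\|$. The matrix $\mathbb EC^{\otimes k}$ is symmetric, because $T$ and $T^\top$ have the same law. For $k\ge2$ we therefore have
$$
\beta_k^t=\|\mathbb E\Gamma_t^{\otimes k}\|\le\mathbb E\|\Gamma_t\|^2\le r\beta^t.
$$
Taking $t$-th roots and letting $t\to\infty$ gives
$$
\beta_k\le\beta\qquad(k\ge2). \tag{A13}
$$

Let $\mathcal U_k$ be the space of functions of $w_1,\dots,w_k$ that are orthogonal to every function of $k-1$ of these coordinates. It is invariant under $K$. On $\mathcal U_1$ the operator $K$ acts as $\mathbb EP$, so its norm there is $\alpha$.

**Lemma 2.** *For $2\le k\le n$, the norm of $K$ on $\mathcal U_k$ differs from $\beta_k$ by at most $3k(k-1)/n$.*

*Proof.* Draw a list $I$ of $k$ units uniformly with replacement, independently of $(w,w')$. Let $A$ be the event that they are distinct. The vector $w_I$ has law $p^{\otimes k}$, and we write $\langle\cdot,\cdot\rangle_p$ for the corresponding inner product.

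Put $\kappa=\binom k2/n$. The function $\omega(v)=\Pr(A\mid w_I=v)$ is positive, and a union bound gives $1-\kappa\le\omega\le1$. Given $A$, the pair $(w_I,w_I')$ has the law of the first $k$ coordinates of $(w,w')$. In particular,
$$
\Pr(A)\langle g,\tilde g\rangle=\langle \omega g,\tilde g\rangle_p
$$
for functions $g,\tilde g$ of those coordinates.

Consequently, $g\mapsto h=\omega g$ maps $\mathcal U_k$ bijectively onto the $k$-th tensor power of the centered functions in $L^2(p)$. On that space the self-adjoint contraction $L=\mathbb EP^{\otimes k}$ has norm $\beta_k$.

Normalize so that $\|g\|_p=1$. We have $\mathbb E[g(w_I)g(w'_I)]=\langle g,Lg\rangle_p$. By the Cauchy–Schwarz inequality, the event $A^c$ contributes at most $\kappa$ in absolute value to this expectation. Also $\|g-h\|_p\le\kappa$ and $\|h\|_p\le1$. Hence
$$
\big|\Pr(A)\langle g,Kg\rangle-\langle h,Lh\rangle_p\big|\le3\kappa.
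$$

Furthermore, $\Pr(A)\|g\|^2\in[1-\kappa,1]$ and $\|h\|_p^2\in[1-2\kappa,1]$. Both Rayleigh quotients lie in $[-1,1]$, so
$$
\left|\frac{\langle g,Kg\rangle}{\|g\|^2}-\frac{\langle h,Lh\rangle_p}{\|h\|_p^2}\right|\le6\kappa.
$$
Taking suprema of the absolute Rayleigh quotients proves the lemma. ∎

The lower bound in part i) follows from $\mathcal U_1$ and $\mathcal U_2$; the term $\beta-6/n$ is negative if $n=1$. The upper bound is trivial if $n\le768r^6$. We therefore set $k_0=16r^3$ and assume $n>3k_0^2$.

Let $\mathcal H$ be the orthogonal complement of all functions of at most $k_0$ coordinates. It is invariant under permutations of the units and under every $K_T$.

**Lemma 3.** *If fixed tables $T_1,\dots,T_t$ satisfy $\|\Gamma_t\|\le N^{-2}$, then $K_{T_1}\cdots K_{T_t}$ has norm at most $N^{-6}$ on $\mathcal H$.*

*Proof.* *Step 1: multiplicities.* We use standard facts on the symmetric group (Sagan, 2001, Chapters 2 and 3). The irreducible constituents of $L^2(\mathcal W)$ are indexed by partitions $\lambda$ of $N$ with at most $r$ rows. The dimension of each is the number of standard tableaux of shape $\lambda$.

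If $\lambda_1\ge N-k_0$, the branching rule gives a nonzero vector fixed by all permutations of the last $N-k_0$ units. Such a vector is a function of the first $k_0$ coordinates. So every constituent of $\mathcal H$ has $\lambda_1<N-k_0$, and hence $\lambda_2\ge j:=k_0/r=16r^2$.

Also $\lambda_1\ge N/r$, so $\lambda_1/j\ge N/k_0\ge2\sqrt N$. Counting standard tableaux of the smaller shape $(\lambda_1,j)$ shows that the dimension is at least
$$
\binom{\lambda_1+j}j\frac{\lambda_1-j+1}{\lambda_1+1}\ge\frac12\Big(\frac{\lambda_1}j\Big)^j\ge N^{8r^2}.
$$

Let $\pi(S)$ be the probability that two independent uniform assignments form the table $S$. Each row of $K_S$ is uniform on $\pi(S)|\mathcal W|$ entries, so $\operatorname{tr}(K_S^*K_S)=1/\pi(S)$. The eigenspaces of $K_S^*K_S$ in $\mathcal H$ are invariant under permutations. As in Amireddy et al. (2025), we conclude that
$$
\|K_S|_{\mathcal H}\|^2\le N^{-8r^2}/\pi(S). \tag{A14}
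$$

*Step 2: the table after $t$ steps.* Run a Markov chain $w^{(0)},\dots,w^{(t)}$ with kernels $K_{T_1},\dots,K_{T_t}$ from a fixed start. Let $S$ be the table of $(w^{(0)},w^{(t)})$. By permutation invariance,
$$
K_{T_1}\cdots K_{T_t}=\mathbb EK_S.
$$

In one step, the new labels within each old arm are drawn without replacement, independently across arms. Let $I$ be a set of units and let $\xi\ge0$ be a function on the labels. Maclaurin's inequality, or the comparison theorem of Hoeffding (1963), gives
$$
\mathbb E\Big[\prod_{i\in I}\xi(w^{(l)}_i)\,\Big|\,w^{(l-1)}\Big]\le\prod_{i\in I}(P_l\xi)(w^{(l-1)}_i).
$$
We iterate this with $I$ equal to arm $a$ of $w^{(0)}$. By (A11) and the hypothesis, $(P_1\cdots P_t)_{ac}\le(1+1/N)p_c$. Hence, with $0^0=1$,
$$
\mathbb E\prod_c\xi(c)^{S_{ac}}\le e\Big(\sum_cp_c\xi(c)\Big)^{n_a}.
$$

Row $a$ of $S$ has at most $N^{r-1}$ possible values. For such a value $v$, the choice $\xi(c)=v_c/(n_ap_c)$ gives
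$$
\Pr(S_{a\cdot}=v)\le e\prod_{c:v_c>0}\Big(\frac{n_ap_c}{v_c}\Big)^{v_c}\le eN^{r-1}m_a(v),
$$
where $m_a$ is the multinomial$(n_a,p)$ probability function. For the last inequality, note that $m_a(v)$ equals the displayed product times the multinomial$(n_a,v/n_a)$ probability of $v$. Since $v$ is a mode of that law, this probability is at least $N^{-(r-1)}$.

*Step 3: conclusion.* A union bound over $a$ and $v$ shows that, outside an event of probability at most $erN^{-7}$, we have $m_a(S_{a\cdot})\ge N^{-2r-5}$ for every $a$.

Moreover, $\pi(S)\ge\prod_am_a(S_{a\cdot})$, because a uniform assignment is a vector of independent labels with law $p$ conditioned to lie in $\mathcal W$. Outside the exceptional event, (A14) therefore gives
$$
\|K_S|_{\mathcal H}\|\le N^{-(6r^2-5r)/2}\le N^{-7}.
$$
Thus $\|\mathbb EK_S|_{\mathcal H}\|\le(er+1)N^{-7}\le N^{-6}$. ∎

We can now finish part i). Consider the eigenspace of $K$ for $\Lambda$ among centered functions. It is invariant under permutations of the units.

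Suppose first that it is not contained in $\mathcal H$. Let $k\le k_0$ be the smallest number for which some member $f$ has $g=\mathbb E[f(w)\mid w_1,\dots,w_k]\ne0$. By minimality and invariance, $g\in\mathcal U_k$. Since $K$ is self-adjoint and preserves the functions of $w_1,\dots,w_k$, it commutes with this conditional expectation. Hence $Kg=\Lambda g$.

If $k=1$, then $\Lambda\le\alpha$. Otherwise, Lemma 2 and (A13) give
$$
\Lambda\le\beta+3k_0^2/n=\beta+768r^6/n.
$$

Suppose instead that the eigenspace contains a unit vector $f\in\mathcal H$. We may assume $\Lambda>\beta$. Let $T_1,T_2,\dots$ be independent copies of $T$. Then
$$
M_t=\Lambda^{-t}K_{T_1}\cdots K_{T_t}f
$$
is a vector-valued martingale with $M_0=f$.

Let $\zeta\ge1$ be the first time at which $\|\Gamma_t\|\le N^{-2}$. By (A12) and Markov's inequality, $\Pr(\zeta>t)\le rN^4\beta^t$ for $t\ge0$. Optional stopping at $\min(\zeta,m)$ and Lemma 3 yield
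$$
1\le N^{-6}\sum_{t=1}^m\Lambda^{-t}\Pr(\zeta=t)+\Lambda^{-m}\Pr(\zeta>m)
\le\frac r{N^2(\Lambda-\beta)}+rN^4\Big(\frac\beta\Lambda\Big)^m.
$$
Letting $m\to\infty$ gives $\Lambda\le\beta+r/N^2$, which completes part i).

For part ii), label symmetry implies that the law of $C$ is unchanged by separate permutations of its rows and of its columns. Thus $\mathbb EC=0$.

On $\mathbf 1^\perp\otimes\mathbf 1^\perp$, the only vectors fixed by all label permutations are the multiples of the unit vector $e_0=\operatorname{vec}(I-\mathbf 1\mathbf 1^\top/r)/\sqrt{r-1}$. Hence $\mathbb E(C\otimes C)$ is a multiple of $e_0e_0^\top$, and
$$
\beta=e_0^\top\mathbb E(C\otimes C)e_0=\frac{\mathbb E\|C\|_F^2}{r-1}.
$$

The squared error of a contrast is a sum of functions of two coordinates. So $\bar f$ is a constant plus a linear combination of the indicators $1[w_i=w_j]$, $i\ne j$, and $R_f=R_{\bar f}$.

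Applying $K$ to such an indicator gives a label-invariant function of $(w_i,w_j)$. The centered indicators are therefore eigenfunctions of $K$, with a common eigenvalue. Put $s=\Pr(w_1=w_2)=(n-1)/(N-1)$. Since $\sum_{a,c}T_{ac}^2=n^2(1+\|C\|_F^2)$,
$$
\Pr(w_1=w_2,\ w_1'\ne w_2')=\frac{rn^2-\mathbb E\sum_{a,c}T_{ac}^2}{N(N-1)}=\frac{n^2(r-1)(1-\beta)}{N(N-1)}.
$$
The eigenvalue is thus
$$
1-\frac{\Pr(w_1=w_2,\ w_1'\ne w_2')}{s(1-s)}=\frac{(N-1)\beta-(r-1)}{N-r},
$$
as claimed. ∎

### Proof of Corollary 1

We use the dyadic argument of Rademacher and Menshov. The case $\Lambda=0$ is immediate.

Let $X$ be the randomized probability integral transform of $Z(w)$ with respect to $F$. It is uniform on $[0,1]$ under CR, and $F_D(t)=\Pr(X\le F(t)\mid D)$.

For a dyadic interval $I$, put $\Delta_I=\Pr(X\in I\mid D)-|I|$. The loss $f(w)=\Pr(X\in I\mid w)$ has mean $|I|$ and variance at most $|I|$ under CR. Hence $\mathbb E\Delta_I^2\le\Lambda|I|$. Summing over the intervals of one length gives
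$$
\mathbb E\max_{|I|=2^{-l}}\Delta_I^2\le\Lambda.
$$

An interval $(0,i2^{-L}]$ with $i<2^L$ is a disjoint union of at most one dyadic interval from each level $1,\dots,L$. Between the grid points, monotonicity adds an error of at most $2^{-L}$. The left side of the corollary is therefore at most $L\sqrt\Lambda+2^{-L}$. Taking $L=\lceil\log_2\Lambda^{-1/2}\rceil$ gives the inequality.

If $\Phi\to0$, then $\Lambda\to0$ by (4). Conversely, the statistic $Z=1[w_1=w_2]$ lies in $\mathcal V_0\oplus\mathcal V_2$. By (A3), $\operatorname{Var}\{F_D(0)\}=\theta s(1-s)$, where $s=(n-1)/(N-1)\to1/2$. This tends to zero only if $\Phi\to0$. ∎
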